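# Fractionality of node-capacitated Steiner tree packings and subtree locations with general size costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum fractional packing of trees in an undirected node-capacitated network. A tree earns a weight $\mu(A)$ determined by the set $A$ of terminals it connects, where $\mu$ is monotone and vanishes on singletons. We determine all weights for which this problem has bounded fractionality. They are the valuated delta-matroids whose gain $\max\{0,\mu(A\cup B)-\mu(A)-\mu(B)\}$ is a distance between subtrees of a tree, and for them a half-integral optimum always exists. Under the condition on the gain alone, the problem is dual to locating subtrees in a tree, with a size cost determined by $\mu$. In Hirai's theory of node-capacitated multiflows this cost is the diameter. We also classify the weights for edge-only-capacitated networks, where bounded fractionality is possible only if paths always suffice.

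## 1 Introduction

A *network* $(V,E,S,b,c)$ is an undirected graph $(V,E)$ with a terminal set $S\subseteq V$ and capacities $b:V\to\mathbf Z_+$ and $c:E\to\mathbf Z_+$. An *$S$-tree* is a subtree $T$ of the graph whose terminal set $S_T:=VT\cap S$ has at least two elements. A *packing* is a nonnegative function $\lambda$ on the $S$-trees such that
$$\sum_{T:\,x\in VT}\lambda(T)\le b(x)\quad(x\in V),\qquad \sum_{T:\,e\in ET}\lambda(T)\le c(e)\quad(e\in E).$$
A *weight* is a monotone function $\mu:2^S\to\mathbf Q_+$ with $\mu(A)=0$ for $|A|\le1$. Its restriction to pairs is denoted by $\mu_2$. Our problem is:

(1.1) Maximize $\sum_T\mu(S_T)\lambda(T)$ over all packings $\lambda$.

The *fractionality* of $\mu$ is the least positive integer $k$ such that (1.1) has a $1/k$-integral optimal solution in every network with terminal set $S$. It is infinite if there is no such $k$.

**Example 1.** Suppose that $\mu(A)=\max_{s,t\in A}\mu_2(s,t)$. Every tree can then be trimmed to a path, and (1.1) is the $\mu_2$-weighted maximum multiflow problem. Pap [16] proved half-integrality for $\mu_2=1$. Hirai [9] proved that the fractionality is at most 2 if $\mu_2$ is a *tree distance*, that is, the distance function of a family of subtrees of a tree, and is infinite otherwise. In the first case he showed that the dual is a problem of locating subtrees, each of which pays for its diameter.

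**Example 2.** Suppose that $\mu(S)=1$ and that $\mu$ vanishes elsewhere. Then (1.1) is the fractional Steiner tree packing problem. Bryant and Tupper [4] related its multicommodity version to *diversities* [3], which are weights satisfying a triangle inequality.

The diameter appears in Example 1 because a path uses only two edges at a node. Tree-shaped facilities are more often charged for their total length, as noted in [9]. This leads us to ask which size costs arise when flows may branch, and for exactly which weights the fractionality stays finite.

Two conditions decide the matter. Define the *gain* of joining two terminal sets by
$$D(A,B):=\max\{0,\ \mu(A\cup B)-\mu(A)-\mu(B)\}\qquad(A,B\subseteq S).$$
For $p\in\mathbf R^S$, let $\mathcal D(p)$ be the family of sets $A$ maximizing $\mu(A)-p(A)$. The conditions are:

**(T)** $D$ is a tree distance on $2^S$.

**(Δ)** $\mathcal D(p)$ is a delta-matroid for every $p\in\mathbf R^S$.

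For diversities, $D$ was used by Bryant, Huber, Moulton, and Spillner [2] to characterize those whose tight span is a tree. Condition (Δ) says that $-\mu$ is a *valuated delta-matroid* in the sense of Cheung, Chin, Liu, and Vinzant [5]. Our main theorem is the following classification.

**Theorem 1.1.** *For a weight $\mu$, the following are equivalent:*

(1) *The fractionality of $\mu$ is finite.*

(2) *Problem* (1.1) *has a half-integral optimal solution in every network.*

(3) *$\mu$ satisfies* (T) *and* (Δ).

Condition (T) alone accounts for the duality. Let $\Gamma$ be the tight span of $D$, with metric $d$ and subtrees $R_A$ realizing $D$ (Section 2). It turns out to be the minimal tree realizing $\mu_2$, so the tree is the same as in Example 1 and only the size cost changes. For a subtree $F$ of $\Gamma$, put
$$\sigma(F):=\max_{A\subseteq S}\Big\{\mu(A)-\sum_{s\in A}d(F,R_s)\Big\},$$
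and consider
$$\text{(1.2)}\qquad\begin{array}{ll}\text{Min.}&\displaystyle\sum_{x\in V}b(x)\,\sigma(F(x))+\sum_{xy\in E}c(xy)\,d(F(x),F(y))\\ \text{s.t.}&F(x)\text{ is a subtree of }\Gamma\quad(x\in V),\\ &F(s)\cap R_s\neq\emptyset\quad(s\in S).\end{array}$$

**Theorem 1.2.** *If $\mu$ satisfies* (T), *then the maximum of* (1.1) *equals the minimum of* (1.2) *in every network.*

The next two examples are verified in Section 5.4.

**Example 3.** Let the terminals be points of a tree with edge-lengths, and let $\mu(A)$ be the length of the subtree spanned by $A$. Then (T) and (Δ) hold, and $\sigma(F)$ is the total length of $F$.

**Example 4.** Let $\mu(A)=f(|A|)$ with $f(2)=2$. Let $\hat f$ agree with $f$ except that $\hat f(1)=1$. Then (T) holds if and only if $\hat f$ is subadditive. Condition (Δ) fails if and only if, for some $j\ge i+3$, the function $f$ lies strictly below its chord over $[i,j]$ at every integer strictly between $i$ and $j$.

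Hence the rewards $\min\{|A|,k\}$ (for $k\ge2$) and $1+\lfloor|A|/2\rfloor$, paid when $|A|\ge2$, always give half-integral optima. For $|S|\ge4$, the rewards $2(|A|-1)$ and $2\lfloor|A|/2\rfloor$ have infinite fractionality. The last one satisfies (Δ) but not (T), while $(f(2),\dots,f(5))=(2,2,2,3)$ satisfies (T) but not (Δ).

In these examples branching can strictly increase the optimum, and yet half-integrality survives. This is special to node-capacities. A *filling* of $A\subseteq S$, $|A|\ge2$, is a tree with leaf set $A$, inner degrees three, and nonnegative edge-lengths, in which any two leaves $s,t$ are at distance at least $\mu_2(s,t)$; compare [12]. Let $\mathrm{mf}(A)$ be the least total length of a filling, and let $T_{\mu_2}$ be the tight span of $\mu_2$.

**Theorem 1.3.** *Over edge-only-capacitated networks $(b\to+\infty)$, a weight $\mu$ has finite fractionality if and only if $\dim T_{\mu_2}\le2$ and $\mu(A)\le\mathrm{mf}(A)$ whenever $|A|\ge2$. In this case some optimal packing consists of paths.*

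The positive half of Theorem 1.3 rests on Hirai's theorem for edge-capacitated multiflows [10]. Later work on the node-capacitated problem, such as the algorithm of [11], concerns paths. To our knowledge, the fractionality of tree packings has not been classified before.

Section 2 collects facts on tight spans and jump systems. In Section 3 we characterize (T) by a forbidden configuration and prove Theorem 1.2. In Section 4 we prove half-integrality, allowing edge-costs. There (T) lets optimal trees exchange their branches, and (Δ) makes the possible branchings at each node a delta-matroid. Section 5 gives the networks with unbounded denominators and completes Theorems 1.1 and 1.3. Section 6 contains concluding remarks.

**Notation.** Graphs are simple, and $\delta x$ is the set of edges at $x$. We write $p(A)=\sum_{s\in A}p(s)$ and $X_I=\bigcup_{i\in I}X_i$. We identify $s$ with $\{s\}$, and a set with its incidence vector. The unit vectors are denoted by $\chi_i$.

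## 2 Preliminaries

**Metric-trees.** A *metric-tree* $\Gamma$ is a finite tree whose edges are real segments, with the path metric $d$. A *subtree* is a nonempty closed connected subset. The neighborhood $N(R,r)=\{z\mid d(z,R)\le r\}$ of a subtree is a subtree, and $N(R,r)$ meets $N(R',r')$ if and only if $d(R,R')\le r+r'$. Finitely many pairwise intersecting subtrees have a common point (the Helly property). A *direction* at $z$ is a component of $\Gamma\setminus z$. For subtrees $R,R'$ not containing $z$,

(2.1) $d(R,R')\le d(z,R)+d(z,R')$, with equality if and only if $R$ and $R'$ lie in different directions at $z$.

**Tight spans.** Let $\omega$ be a nonnegative symmetric function on $X\times X$ with zero diagonal, where $X$ is finite. Its *tight span* $T_\omega$ is the set of minimal points of
$$P_\omega=\{z\in\mathbf R^X\mid z(x)+z(y)\ge\omega(x,y)\ \ (x,y\in X)\},$$
with the $l_\infty$-metric $d$. Put $R_x=\{z\in T_\omega\mid z(x)=0\}$. We use the following results of [8]; see also [2, 9]. We have $z(x)=d(z,R_x)$ and $d(R_x,R_y)=\omega(x,y)$. The function $\omega$ is a tree distance if and only if $\dim T_\omega\le1$, and then $T_\omega$ is a metric-tree with subtrees $R_x$.

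The next lemma is a form of the dimension criterion of [6, 8].

**Lemma 2.1.** *If $\dim T_\omega\ge n$, then there are distinct $x_1,\dots,x_{2n}\in X$ and positive $p_1,\dots,p_{2n}$ such that $p_i+p_j\ge\omega(x_i,x_j)$, with equality exactly for the pairs $\{1,2\},\dots,\{2n-1,2n\}$. For a tree distance no such system with $n=2$ exists, even if the $x_i$ may coincide.*

*Proof.* Take $z$ in the relative interior of a face of $T_\omega$ of dimension at least $n$. Join $x$ and $y$ when $z(x)+z(y)=\omega(x,y)$, so that the zeros of $z$ carry loops. By minimality every element has an edge or a loop. The dimension of the face is the number of bipartite components of this graph. Choose one edge from each of $n$ such components, and let $p$ be the restriction of $z$ to their ends.

Suppose that a tree distance has such a system with $n=2$. The subtrees $N(R_{x_i},p_i)$ have a common point $z$, and the two equalities force $d(z,R_{x_i})=p_i$. By (2.1), $R_{x_1}$ and $R_{x_2}$ lie in different directions at $z$, while $R_{x_3}$ shares a direction with each of them. This is impossible. □

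**Jump systems.** A *step* from $u$ toward $v$ in $\mathbf Z^n$ is a vector $\pm\chi_i$ whose addition to $u$ decreases $\|u-v\|_1$. A finite nonempty set $J\subseteq\mathbf Z^n$ is a *jump system* if, for all $u,v\in J$ and every step $s$ from $u$ toward $v$, either $u+s\in J$ or $u+s+t\in J$ for some step $t$ from $u+s$ toward $v$. Minkowski sums of jump systems are jump systems [1].

A *delta-matroid* is a jump system contained in $\{0,1\}^n$. Equivalently, the ends of each edge of its convex hull differ in at most two coordinates; see [5]. Thus (Δ) fails if and only if $\mathcal D(p)=\{A,B\}$ with $|A\triangle B|\ge3$ for some $p$.

The following fact supplies the denominator 2. We use it as a tool and claim no novelty for it. The proof is in the spirit of Lovász's analysis of nearest points in jump systems [15].

**Lemma 2.2.** *If $J$ is a jump system and $0\in\operatorname{conv}J$, then there is $u\in J$ with $-u\in J$.*

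*Proof.* We first show that $J$ meets every closed orthant. By reflection it suffices to treat the nonnegative one. Let $m$ be an integer lower bound of $J\cup\{0\}$, and let $P=\{u\in\mathbf Z^n\mid m\le u\le v\text{ for some }v\in J\}$. Write $\Sigma$ for the coordinate sum, and $\vee,\wedge$ for the coordinatewise maximum and minimum.

Take $u,u'\in P$ with $\Sigma u<\Sigma u'$. Put $w=u\vee u'$, and fix $v\in J$ with $v\ge u$. Among the points $v'\in J$ with $\Sigma(v'\wedge w)>\Sigma u$, choose one nearest to $v$. If $v'_j<u_j$, then the step $\chi_j$ toward $v$ raises $\Sigma(v'\wedge w)$ by one, and a second step lowers it by at most one. This contradicts the choice of $v'$. Hence $v'\wedge w$ is a point of $P$ between $u$ and $u\vee u'$, different from $u$. This is the axiom of a discrete polymatroid for $P-m$. So $P$ contains every integer point of its convex hull [7], and $0\in P$, as required.

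Let $J_0$ be the set of points of $J$ of least $l_1$-norm. The definition of a jump system gives:

(2.2) If a step from $u\in J_0$ toward $v\in J$ lowers the norm, then some second step toward $v$ raises the norm and returns to $J_0$.

Call a coordinate $j$ *free* if it takes both values $1$ and $-1$ on $J_0$. We claim that if $j$ is free and $u\in J_0$ has $|u_j|=1$, then changing the sign of $u_j$ gives a point of $J_0$. Take $v\in J_0$ with $v_j=-u_j$, nearest to $u$. Suppose that $v$ and $u$ differ outside $j$. Their norms are equal, so some step from $v$ toward $u$ outside $j$ lowers the norm. The second step in (2.2) is not in coordinate $j$, so it yields a nearer point. This proves the claim.

Choose $u\in J_0$ with the largest number of free coordinates of value $\pm1$. Suppose that some nonzero coordinate $i$ of $u$ is not of this kind, and put $u'=u-\operatorname{sgn}(u_i)\chi_i$. Then there is $j$ with $u'_j=0$ such that both $u'+\chi_j$ and $u'-\chi_j$ belong to $J$. Otherwise, choose signs $\epsilon_j$ with $u'+\epsilon_j\chi_j\notin J$ if $u'_j=0$, and $\epsilon_j=-\operatorname{sgn}(u'_j)$ if $u'_j\ne0$. In either case $\epsilon_i=-\operatorname{sgn}(u_i)$. For a point $v\in J$ in the orthant with signs $\epsilon$, the step from $u$ to $u'$ violates (2.2).

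This $j$ is free, and $j\ne i$ by the choice of $i$. So $u'+\chi_j$ contradicts the choice of $u$. Therefore every nonzero coordinate of $u$ is free and has value $\pm1$. Changing the signs one at a time gives $-u\in J_0$. □

## 3 Geometric duality

The goal of this section is Theorem 1.2.

### 3.1 Crosses

A *priced family* consists of sets $X_1,\dots,X_k\subseteq S$, possibly overlapping, and positive numbers $q_1,\dots,q_k$ such that $q(I)\ge\mu(X_I)$ for all $I\subseteq\{1,\dots,k\}$. A nonempty $I$ is *tight* if equality holds. The family is *critical* if $k\ge3$ and the whole index set is the only tight set. It is a *cross* if $k=4$ and the tight sets are exactly $\{1,2\}$ and $\{3,4\}$.

Given nonempty index sets $J_1,\dots,J_4$, we can *merge* a priced family into the priced family with sets $X_{J_i}$ and prices $q(J_i)$. Since $q$ is positive, a set of new indices is tight if and only if the corresponding $J_i$ are pairwise disjoint and have a tight union.

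**Lemma 3.1.**

(1) *If sets $X_i$ and numbers $q_i$ satisfy $q(I)\ge\mu(X_I)$ for $|I|\le2$ but not for all $I$, then a critical family exists.*

(2) *If a critical family exists, then a cross exists.*

(3) (T) *holds if and only if no cross exists.*

*Proof.* (1) Restrict to a minimal violating set $I$, and raise all $q_i$ by the same amount until $q(I)=\mu(X_I)$.

(2) Partition the indices into nonempty sets $I_1,I_2,I_3$, and merge along $I_1\cup I_2,\ I_3,\ I_1\cup I_3,\ I_2$.

(3) For a cross, the numbers $p_i=q_i-\mu(X_i)$ form a system for $D$ as in Lemma 2.1. So (T) fails.

Conversely, suppose that (T) fails. Take $X_i,p_i$ from Lemma 2.1 with $n=2$, and put $q_i=\mu(X_i)+p_i$. Then $q(I)\ge\mu(X_I)$ for $|I|=1,2$, with equality only for $\{1,2\}$ and $\{3,4\}$. Adding a small multiple of $(1,-1,1,-1)$ to $q$, we may assume that no triple gives equality. If some inequality is violated, apply (1) and (2). Otherwise we have a priced family, which is a cross unless $\{1,2,3,4\}$ is tight. In that case merge along $\{1,3\},\{2,4\},\{1,4\},\{2,3\}$. □

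### 3.2 The tree and the size cost

From now until the end of Section 4 we assume (T). Let $\Gamma=T_D$, and for $z\in\Gamma$ put
$$g_z(A):=\mu(A)+z(A)=\mu(A)+d(z,R_A).$$
One may think of $g_z(A)$ as the weight of $A$ together with the point $z$. Note that $R_\emptyset=\Gamma$, so $g_z(\emptyset)=0$. For diversities, parts (1) and (2) below belong to the theory of [2, 3].

**Lemma 3.2.** *Let $z\in\Gamma$.*

(1) $g_z(B)=\max_A\{\mu(A\cup B)-g_z(A)\}$.

(2) $g_z(B\cup B')\le g_z(B)+g_z(B')$.

(3) *Let $C$ be a direction at $z$ with $R_A\cap C=\emptyset$. Then $A$ attains the maximum in* (1) *for every $B$ with $R_B\subseteq C$. Moreover, $R_s\cap C=\emptyset$ for some $s\in A$.*

(4) *The maximum in* (1) *is attained by a set with at most one element.*

*Proof.* Part (1) restates the minimality of $z$ in $P_D$.

For (2), let $A$ attain the maximum for $B\cup B'$. Lemma 3.1, applied to $A,B,B'$ with the numbers $g_z(\cdot)$, gives $\mu(A\cup B\cup B')\le g_z(A)+g_z(B)+g_z(B')$.

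In (3) we have $D(A,B)=d(R_A,R_B)=z(A)+z(B)>0$, which is the first assertion. Suppose that $R_s$ meets $C$ for every $s\in A$. Each such $R_s$ also meets $R_A$, because $D(A,s)=0$. So it contains an initial segment of $C$, and some $z'\in C$ lies in all of them. By (2), $g_{z'}(A)\le\sum_{s\in A}g_{z'}(s)=0$. Thus $z'\in R_A$, a contradiction.

For (4), take $A=\emptyset$ if $z\in R_B$. Otherwise $R_B$ lies in a direction $C$. A maximizer $A$ satisfies $d(R_A,R_B)=z(A)+z(B)$, so $R_A\cap C=\emptyset$. By (3) we can replace $A$ by one of its elements. □

By (4), $g_z(B)=\max\{\mu(B),\max_s(\mu(B\cup s)-z(s))\}$. Hence restriction to singletons embeds $\Gamma$ isometrically into $T_{\mu_2}$. This map is onto, because for $p\in T_{\mu_2}$ the subtrees $N(R_s,p(s))$ have a common point. So $\Gamma$ is the tight span of $\mu_2$, as announced in the introduction.

For points $z_1,\dots,z_m\in\Gamma$, define, following [3],
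$$\tau(z_1,\dots,z_m):=\max_{A_1,\dots,A_m\subseteq S}\Big\{\mu\Big(\bigcup_iA_i\Big)-\sum_ig_{z_i}(A_i)\Big\}.$$

**Lemma 3.3.** *If $F$ is the smallest subtree containing $z_1,\dots,z_m$, then $\tau(z_1,\dots,z_m)=\sigma(F)$. Moreover, $\tau(z,z')=d(z,z')$.*

*Proof.* By Lemma 3.2 (4), we can replace the $A_i$ one at a time by sets with at most one element. This gives $\tau\le\sigma(F)$.

By Lemma 3.2 (1),
$$\tau(z_1,\dots,z_m,z)=\max_{A_1,\dots,A_m}\Big\{g_z\Big(\bigcup_iA_i\Big)-\sum_ig_{z_i}(A_i)\Big\}.$$
This function of $z$ is convex along every path of $\Gamma$. At each $z_i$ it equals $\tau(z_1,\dots,z_m)$, by Lemma 3.2 (2). So adding points of $F$ to the list does not change $\tau$. Adding a point of $F$ nearest to $R_s$ for each $s\in S$ shows that $\tau\ge\sigma(F)$.

Finally, $\tau(z,z')=\max_A\{z'(A)-z(A)\}$. Since $\tau$ is symmetric, this is the $l_\infty$-distance. □

### 3.3 Embedding into the tree

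The LP-dual of (1.1) is
$$\text{(3.1)}\qquad\begin{array}{ll}\text{Min.}&\sum_xb(x)l(x)+\sum_ec(e)l(e)\\ \text{s.t.}&l(T):=l(VT)+l(ET)\ge\mu(S_T)\ \text{ for every }S\text{-tree }T,\\ &l:V\cup E\to\mathbf R_+.\end{array}$$

*Proof of Theorem 1.2.* Let $F$ be feasible to (1.2). Put $l(x)=\sigma(F(x))$ and $l(xy)=d(F(x),F(y))$. We show by induction that $g_z(S_T)\le l(T)$ for every subtree $T$ of the graph, every node $x$ of $T$, and every $z\in F(x)$. This implies that $l$ is feasible to (3.1).

Let $T_i$ be the components of $T-x$, attached by edges $xy_i$. Let $z_i$ be a point of $F(x)$ nearest to $F(y_i)$, and put $A_i=S_{T_i}$. By induction, $g_{z_i}(A_i)\le l(T_i)+l(xy_i)$. If $x$ is a terminal, add $A_0=\{x\}$ and $z_0\in F(x)\cap R_x$, so that $g_{z_0}(A_0)=0$. For a suitable $A$, Lemmas 3.2 (1) and 3.3 and the monotonicity of $\sigma$ give
$$g_z(S_T)=\mu\Big(A\cup\bigcup_iA_i\Big)-g_z(A)\le\sigma(F(x))+\sum_ig_{z_i}(A_i)\le l(T).$$

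Conversely, let $l$ be feasible to (3.1). We place points in $\Gamma$ one at a time, as in [9, Lemma 3.2] and [3, Theorem 3.3]. Form a graph whose nodes are the elements of $V\cup E$ together with new nodes of length zero, called *joints*. For each $x\in V$ and $e\in\delta x$ there is a joint adjacent to $x$ and $e$. For each $s\in S$ there is a joint $j_s$ adjacent only to $s$.

Suppose that some joints $j$ have been placed at points $\rho(j)\in\Gamma$. A *configuration* is a connected node set $K$ of this graph together with a set $A_j\subseteq S$ for each placed joint $j\in K$. It *covers* the elements of the sets $A_j$ and the terminals $s$ with $j_s\in K$. Its *cost* is $l(K)+\sum_jg_{\rho(j)}(A_j)$. We maintain the following property, which holds initially:

(3.2) A configuration covering $A$ has cost at least $\mu(A)$.

To place a new joint $j$, let $q(A)$ be the least cost of a configuration that contains $j$ and covers $A$, or a large number if there is none. By Lemma 3.2 (2), the union of two such configurations costs at most the sum of their costs. So $q(A)\ge\mu(A)$ and $q(A)+q(B)\ge\mu(A\cup B)$, that is, $q-\mu\in P_D$. Choose $z\in\Gamma$ with $g_z\le q$, and put $\rho(j)=z$.

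Consider a new configuration containing $j$, and suppose that it covers $B$ when $A_j$ is ignored. Its cost is at least $g_z(B)+g_z(A_j)\ge\mu(B\cup A_j)$. Thus (3.2) is preserved. For $j=j_s$ we have $q(s)=0$, so $\rho(j_s)\in R_s$.

When all joints are placed, let $F(x)$ be the smallest subtree containing the images of the joints adjacent to $x$. Apply (3.2) to an element of $V\cup E$ together with its adjacent joints. Lemma 3.3 gives $\sigma(F(x))\le l(x)$ and $d(F(x),F(y))\le l(xy)$. So $F$ is feasible to (1.2) and costs no more than $l$. □

## 4 Half-integral minimum cost packings

We prove the implication (3) ⇒ (2) of Theorem 1.1 in a stronger form. Given an edge-cost $a:E\to\mathbf R_+$, consider:

(4.1) Maximize $\sum_T\{\mu(S_T)-a(ET)\}\lambda(T)$ over all packings $\lambda$.

**Theorem 4.1.** *If $\mu$ satisfies* (T) *and* (Δ), *then* (4.1) *has a half-integral optimal solution for every network and every edge-cost.*

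We begin with the standard reductions used in [9, 13]. Subdividing edges, we may assume that only nodes have capacities. Attaching a new copy of each terminal, we may assume that every terminal has unlimited capacity and a single neighbor, which is an inner (nonterminal) node. The packings still form a polytope, so for small $\epsilon>0$ every optimum for the cost $a+\epsilon$ is optimal for $a$. Hence we may assume that $a$ is positive.

Fix an optimal dual solution $l:V\to\mathbf R_+$, with $l=0$ on $S$. The *cost* $l(VT)+a(ET)$ of a tree $T$ is at least $\mu(S_T)$. An $S$-tree is *tight* if equality holds. A packing is optimal if and only if it uses only tight trees and saturates every node $x$ with $l(x)>0$. All leaves of a tight tree are terminals.

We shall glue trees together by the following observation.

(4.2) Let a tree $W$ be mapped homomorphically into the graph, and let $A$ be the set of terminals in the image. Then the cost of $W$, counted with multiplicities, is at least $\mu(A)$. If equality holds, the map is injective.

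Indeed, a spanning tree of the image costs no more than $W$. If the map is not injective, it has fewer edges and costs strictly less.

An edge is *active* if it lies in a tight tree. Let $T$ be a tight tree containing $e=xy$. The component of $T-e$ containing $y$ is called an *$xy$-branch*, with root $y$. Its *price* is its cost plus $a(e)/2$.

**Lemma 4.2.** *For each active edge $e=xy$ there are a point $z_e\in\Gamma$ and distinct directions $C_{xy},C_{yx}$ at $z_e$ with the following property. Every $xy$-branch with terminal set $A$ has price $g_{z_e}(A)$ and satisfies $R_A\subseteq C_{xy}$, and likewise for $yx$-branches. Consequently, any $xy$-branch and any $yx$-branch, joined by $e$, form a tight tree.*

*Proof.* For a branch at $e$ with terminal set $A$ and price $q$, put $r=q-\mu(A)>0$. Two branches of opposite orientation can be joined by $e$. So $q+q'\ge\mu(A\cup A')$, with equality if they come from the same tight tree. Two branches of the same orientation can be glued at their roots, which saves $a(e)$, so for them the inequality is strict.

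Hence $d(R_A,R_{A'})\le r+r'$ for all pairs of branches. Equality holds for the two branches of one tree, and fails for branches of the same orientation. Let $z_e$ be a common point of all the subtrees $N(R_A,r)$. The equalities force $d(z_e,R_A)=r$ for every branch, and (2.1) gives the two directions. The last assertion follows from Lemma 3.2 (3) and (4.2). □

For an inner node $x$ lying on a tight tree, let $E_x$ be the set of active edges at $x$. Let $\mathcal D_x$ consist of the sets $\delta x\cap ET$ for all tight trees $T$ containing $x$, together with $\emptyset$ if $l(x)=0$.

**Lemma 4.3.** *$\mathcal D_x$ is a delta-matroid on $E_x$.*

*Proof.* The idea is to replace each branch by a single terminal. Write $g_e$ for $g_{z_e}$. A *selection* consists of a set $I\subseteq E_x$ and arbitrary sets $U_e\subseteq S$ for $e\in I$. Its *profit* is
$$\mu\Big(\bigcup_{e\in I}U_e\Big)-\sum_{e\in I}\{g_e(U_e)+a(e)/2\}.$$
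The branches of a tight tree at $x$ give a selection of profit $l(x)$.

Take a selection of maximum profit, and let $e=xy\in I$. Let $B$ be the union of the sets $U_{e'}$ with $e'\ne e$. Deleting $e$ does not raise the profit, so
$$g_e(B)\ge\mu(U_e\cup B)-g_e(U_e)\ge\mu(B)+a(e)/2.$$
Thus $R_B$ lies in a direction $C$ at $z_e$. By Lemma 3.2 (3), the profit remains maximum when $U_e$ is replaced by any $U$ with $R_U\cap C=\emptyset$. In particular, we may use the terminal set of an $xy$-branch if $C=C_{yx}$, and that of a $yx$-branch otherwise.

Do this for each $e\in I$ in turn. Then attach the chosen $xy$-branches to $x$ by their edges, and the chosen $yx$-branches by identifying their roots with $x$. The resulting tree costs at most $l(x)+\sum_{e\in I}\{g_e(U_e)+a(e)/2\}$, and strictly less if a $yx$-branch was used. By (4.2), the maximum profit is therefore $l(x)$, and no $yx$-branch was used. Any $e$ could have been treated first, so $C=C_{yx}$ always holds. We have shown:

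(4.3) In a selection of maximum profit, $U_{xy}$ may be replaced by any set $U$ with $R_U\cap C_{yx}=\emptyset$.

Using $xy$-branches in (4.3) and applying (4.2), we see that the sets $I$ occurring in selections of maximum profit are exactly the members of $\mathcal D_x$.

By Lemma 3.2 (3), each $e=xy\in E_x$ has a terminal $s_e$ with $R_{s_e}\cap C_{yx}=\emptyset$. Put $\pi(e)=g_e(s_e)+a(e)/2>0$. By (4.3) again, $\mathcal D_x$ is the family of maximizers of
$$\mu(\{s_e\mid e\in I\})-\pi(I)\qquad(I\subseteq E_x).$$
Put $p(s)=\min\{\pi(e)\mid s_e=s\}$, or a large number if there is no such $e$. Every $e\in E_x$ belongs to a maximizer, so $\pi(e)=p(s_e)$. Therefore $\mathcal D_x$ consists of the *lifts* of the members $A$ of $\mathcal D(p)$, obtained by choosing for each $s\in A$ one edge $e$ with $s_e=s$.

Suppose that a linear function $w$ is maximized over $\mathcal D_x$ at exactly two sets $I,I'$. Put $\bar w(s)=\max\{w(e)\mid s_e=s\}$. The maximizers of $w$ are the lifts of the maximizers of $\bar w$ over $\mathcal D(p)$ by edges attaining $\bar w$. So either one set has two such lifts, and $|I\triangle I'|=2$, or $I,I'$ are the unique such lifts of the ends of an edge of $\operatorname{conv}\mathcal D(p)$. In the latter case $|I\triangle I'|\le2$ by (Δ). □

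*Proof of Theorem 4.1.* Consider vectors indexed by the pairs $(x,e)$ with $x$ an inner node and $e\in E_x$. For an active edge $e$, let $\eta_e$ be the incidence vector of the one or two pairs containing $e$. For a large integer $M$, put
$$J=\sum_x\underbrace{(\mathcal D_x+\dots+\mathcal D_x)}_{b(x)}+\sum_e\{0,-\eta_e,\dots,-M\eta_e\}.$$
By Lemma 4.3, this is a sum of jump systems, and hence a jump system. The edge loads of an optimal packing, restricted to $E_x$, lie in $b(x)\operatorname{conv}\mathcal D_x$. So $0\in\operatorname{conv}J$, and Lemma 2.2 gives $0\in J+J$. This means that we can choose $2b(x)$ members of $\mathcal D_x$ at each $x$, and integers $n_e\ge0$, so that each active edge $e$ belongs to exactly $n_e$ chosen members at each of its inner ends.

Build a graph $H$ as follows. Take $n_e$ copies of each edge $e$. For each nonempty chosen member $I$ of $\mathcal D_x$, take a copy of $x$ and attach to it one copy of each edge of $I$, using each edge copy once at $x$. Give each copy of a terminal edge its own copy of the terminal. We claim that every component of $H$ projects isomorphically onto a tight tree.

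Call a subtree $K$ of $H$ with at least one edge *good* if it projects injectively into a tight tree $T$, and every nonleaf node of $K$ has the same degree in $K$, in $H$, and in $T$. A single edge is good. Take a maximal good subtree $K$ of a component.

Suppose that a leaf $v$ of $K$ is a copy of an inner node $y$, and let its edge in $K$ be a copy of $xy$. The member of $\mathcal D_y$ at $v$ is $\delta y\cap ET'$ for a tight tree $T'$, and has at least two elements. Replace the $xy$-branch of $T$ by that of $T'$. By Lemma 4.2 the result is a tight tree. Its $yx$-branch still contains the image of $K-v$, and its $xy$-branch contains the images of the other neighbors of $v$. So $K$ remains a good subtree when all edges at $v$ are added, a contradiction.

Thus all leaves of $K$ are copies of terminals. Then $K$ is the whole component and its image is all of $T$, which proves the claim.

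Give each component of $H$ the value $1/2$. The load of $x$ is at most $b(x)$. If $l(x)>0$, the load equals $b(x)$: either $x$ lies on a tight tree and $\emptyset\notin\mathcal D_x$, or it lies on none and $b(x)=0$ by complementary slackness. So this half-integral packing is optimal. □

## 5 Unbounded fractionality

We first prove the implication (1) ⇒ (3) of Theorem 1.1, and then Theorem 1.3. In each construction we exhibit a solution $l$ of (3.1) and a packing that satisfy complementary slackness. Every optimal packing then saturates all elements of positive length, and uses only *tight* trees, that is, trees with $l(T)=\mu(S_T)$. Unspecified capacities are large, unspecified lengths are zero, and unused terminals are isolated. Let $k\ge2$ be any integer.

### 5.1 Failure of (T)

By Lemma 3.1 there is a cross $(X_i,q_i)_{i=1}^4$. Replacing $X_2$ by $X_2\setminus X_1$ and $X_4$ by $X_4\setminus X_3$ gives a cross again. So assume that $X_1\cap X_2=X_3\cap X_4=\emptyset$.

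We use the grid of [9, Section 5]. Take a $k\times k$ grid with unit node-capacities. Add nodes $v_1,v_2,v_3,v_4$ adjacent to the first column, the last column, the first row, and the last row, respectively. Join $v_i$ to all terminals in $X_i$. Put
$$b(v_1)=b(v_2)=1,\qquad b(v_3)=b(v_4)=k-1,\qquad l(v_i)=q_i.$$
For an $S$-tree $T$, let $I=\{i\mid v_i\in VT\}$. Then $l(T)=q(I)\ge\mu(X_I)\ge\mu(S_T)$, and equality requires $I=\{1,2\}$ or $I=\{3,4\}$.

Extend each row through $v_1,v_2$ to a tree on $X_1\cup X_2$, with value $1/k$. Extend each column through $v_3,v_4$ to a tree on $X_3\cup X_4$, with value $1-1/k$. This packing and $l$ satisfy complementary slackness.

In any optimal packing, the trees with $I=\{1,2\}$ have total value $1$, and those with $I=\{3,4\}$ have total value $k-1$. Since $X_1\cap X_2=\emptyset$, a tree of the first kind joins $v_1$ to $v_2$ through the grid. It therefore has at least $k$ grid nodes, and exactly $k$ only if they form a row. The same holds for the second kind and columns.

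The grid has total capacity $k^2$. So only rows and columns are used, and every grid node is saturated. If $\alpha_i$ and $\beta_j$ are the total values on row $i$ and column $j$, then $\alpha_i+\beta_j=1$ for all $i,j$. Hence $\alpha_i=1/k$. As $k$ is arbitrary, the fractionality is infinite.

### 5.2 Failure of (Δ)

Suppose that (T) holds and that $\mathcal D(p)=\{A,B\}$ with $|A\triangle B|\ge3$.

We may assume that $p$ is positive. To see this, let $Z=\{s\mid p(s)\le0\}$. By monotonicity, $Z\subseteq A\cap B$. Reset $p$ to zero on $Z$. Then $A,B\in\mathcal D(p)$, and $U\cup Z\in\{A,B\}$ for every $U\in\mathcal D(p)$. Fix $t\in A\triangle B$. Put $p=\epsilon$ on $Z$, and adjust $p(t)$ by at most $\epsilon|S|$ so that the best sets with and without $t$ tie. For small $\epsilon>0$, the vector $p$ is positive and $\mathcal D(p)$ gains no new member. Some edge of $\operatorname{conv}\mathcal D(p)$ joins a set with $t$ to a set without $t$, and its ends differ on all of $A\triangle B$. A further small perturbation leaves only these two ends, which we rename $A$ and $B$.

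Let $h=\mu(A)-p(A)\ge0$. If $h=0$, then one of $A,B$ is empty, and the singletons of the other, with prices $p$, form a critical family. This contradicts Lemma 3.1. So $h>0$.

Take *hubs* $x_1,\dots,x_{2k}$ of capacity $1$ and length $h$. Put $\theta(x_j)=1/k$ for odd $j$ and $\theta(x_j)=1-1/k$ for even $j$. Choose distinct $t_1,t_2,t_3\in A\triangle B$. For each $s\in A\cup B$, define a partition $\Pi_s$ of the hubs:

- $\Pi_{t_1}$ has the blocks $\{x_1,x_2\},\{x_3,x_4\},\dots,\{x_{2k-1},x_{2k}\}$;
- $\Pi_{t_2}$ has the blocks $\{x_2,x_3\},\{x_4,x_5\},\dots,\{x_{2k},x_1\}$;
- every other $\Pi_s$ has two blocks, the odd hubs and the even hubs.

For each block $U\in\Pi_s$, add a node $v_{s,U}$ of length $p(s)$, adjacent to $s$ and to the hubs in $U$. Its capacity is $\theta(U)$, $|U|-\theta(U)$, or $|U|$, according as $s$ lies in $A\setminus B$, $B\setminus A$, or $A\cap B$. These numbers are integers.

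Every $S$-tree $T$ contains a hub, and a node $v_{s,U}$ for each $s\in S_T$. So $l(T)\ge h+p(S_T)\ge\mu(S_T)$. The tight trees are exactly those that join a single hub to $A$, or to $B$, by paths of two edges. At each hub $x$, give these two trees the values $\theta(x)$ and $1-\theta(x)$. This saturates all inner nodes, so complementary slackness holds.

In any optimal packing, let $\theta'(x)$ be the value of the tree joining $x$ to $A$. Saturation gives $\theta'(U)=\theta(U)$ for all blocks of $\Pi_{t_1},\Pi_{t_2},\Pi_{t_3}$. By the first two partitions, $\theta'$ is constant on the odd hubs. By the third, this constant is $1/k$. The proof of Theorem 1.1 is complete.

### 5.3 Edge-only-capacitated networks

We prove Theorem 1.3 using two published results.

(5.1) (Hirai [10]) If $\dim T_{\mu_2}\le2$, then the edge-capacitated $\mu_2$-weighted maximum multiflow problem always has a $1/24$-integral optimal solution.

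(5.2) (Lomonosov [14]) For every $k$ there is an undirected three-commodity flow problem, with integral edge-capacities and demands, that is feasible but has no $1/k$-integral solution.

Suppose that $\mu\le\mathrm{mf}$. Let $l$ be an edge-length under which any two terminals $s,t$ are at distance at least $\mu_2(s,t)$. Every $S$-tree $T$ yields a filling of $S_T$ by pruning, suppressing nodes of degree two, and inserting edges of length zero. So $l(T)\ge\mu(S_T)$. Hence (1.1) and the multiflow problem have the same dual, and every optimal multiflow is an optimal packing. Together with (5.1), this proves sufficiency and the last assertion of the theorem.

For necessity, take an instance from (5.2), with graph $G_0$, pairs $(u_i,v_i)$, and demands $m_i$ for $i=1,2,3$. We may assume that the six ends are distinct. It suffices to build a network in which every $1/k$-integral optimal packing yields a $1/k$-integral solution of this instance.

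*Case 1: $\mu\le\mathrm{mf}$ and $\dim T_{\mu_2}\ge3$.* Take six terminals and numbers $p_i$ from Lemma 2.1. Attach these terminals to $u_1,v_1,\dots,u_3,v_3$ by edges whose lengths are the $p_i$ and whose capacities are the corresponding demands.

A set $A$ of at least three of these terminals contains a pair with strict inequality. In the star on $A$ with leg-lengths $p$, short initial segments of these two legs can be identified. Hence $p(A)>\mathrm{mf}(A)\ge\mu(A)$. So the lengths are feasible, and the tight trees are those whose terminal set is one of the three pairs. A solution of the instance saturates the six edges. Therefore every optimal packing does so, and trimming its trees to paths solves the instance.

*Case 2: $\mu(A)>\mathrm{mf}(A)$ for some $A$.* Take $A$ minimal, so that $|A|\ge3$. Take a shortest filling $K$ of $A$, and lengthen all its edges equally until its total length is $\mu(A)$. All lengths are now positive. Each proper subset $B\subset A$ with $|B|\ge2$ spans a subtree of length greater than $\mathrm{mf}(B)\ge\mu(B)$. Split $K$ at an inner node $o$ into three trees $K_1,K_2,K_3$, each rooted at $o$.

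For each $i$, attach a copy of $K_i$ to $G_0$ with its root at $u_i$. Also add a node $w_i$ and an edge $w_iv_i$, and attach copies of the other two trees with their roots at $w_i$. All edges added for $i$ have capacity $m_i$. The copies inherit their lengths from $K$, and their nonroot leaves are identified with the terminals.

Collapsing $G_0$ and the $w_i$ to $o$, and each copy to its original, maps every $S$-tree $T$ onto a subtree of $K$. So $l(T)\ge\mu(S_T)$. Equality requires that $S_T=A$ and that $T$ contains exactly one copy of each edge of $K$. In that case all terminals are leaves of $T$, so $T$ can leave a copy only through its root. Hence a tight tree contains exactly one copy of each $K_i$, in full.

Each $(u_i,v_i)$-path extends to a tight tree by the edges added for $i$. In this way a solution of the instance gives a packing that saturates all copies, and complementary slackness holds.

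Now take any optimal packing. Each of the two copies at $w_i$ is used by trees of total value $m_i$. All these trees pass through $w_iv_i$, which has capacity $m_i$. So the same trees use both copies. Such a tree cannot take its copy of $K_i$ from another $w_j$, since it would then contain both copies at $w_j$, and thus two copies of the third tree. Therefore it uses the copy at $u_i$ and contains a $(u_i,v_i)$-path in $G_0$. These paths solve the instance. □

### 5.4 Verification of the examples

In Example 3, $D(A,B)$ is the distance between the subtrees spanned by $A$ and $B$ when both sets are nonempty. So (T) holds.

By [5, Corollary 3.2], (Δ) follows once we exclude $\mathcal D(p)=\{A,B\}$ with $|A\triangle B|\in\{3,4\}$. If $r\in A\cap B$, this is excluded because $U\mapsto\mu(U\cup r)$ is laminar concave, hence M♮-concave [17]. If $A\cap B=\emptyset$, then $p$ is positive as in Section 5.2, so neither set is a singleton. An empty set would give a critical family, and two pairs would violate the four-point condition for tree metrics.

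Finally, $\sigma(F)$ is at most the length of $F$, because $F$ and the paths from $F$ to the points of $A$ connect $A$. Choosing one terminal beyond each leaf of $F$ gives equality.

In Example 4, suppose that $\hat f$ is subadditive. Take a star with unit legs and leaves $R_s$. For $|A|\ge2$, let $R_A$ be the subtree that contains the center and has distance $\mu(A\cup s)-\mu(A)\le1$ from each leaf $R_s$. These subtrees, with the whole star for $A=\emptyset$, realize $D$.

Conversely, assume (T). The subtrees $N(R_s,1)$ have a common point $z$, and the $R_s$ lie in distinct directions at $z$. For $|A|\ge2$, the subtree $R_A$ meets two of them and so contains $z$. Thus $g_z(A)=\hat f(|A|)$, which is subadditive by Lemma 3.2 (2).

For (Δ), let $\mathcal D(p)=\{A,B\}$. If $s\in A\setminus B$ and $t\in B\setminus A$, then $p(s)=p(t)$ by symmetry, and so $B=(A\setminus s)\cup t$. If $A\subset B$, averaging over the intermediate sets of each size shows that $f$ lies strictly below its chord. Conversely, any such chord gives $\mathcal D(p)=\{A,B\}$ when $p$ is very negative on $A$, equal to the slope on $B\setminus A$, and very large elsewhere.

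## 6 Concluding remarks

**Node-costs.** For multiflows, half-integrality persists under nonnegative node-costs [9, Theorem 4.1]. Our Theorem 4.1 allows only edge-costs, and this restriction is necessary.

Suppose that $\mu$ is not of the form in Example 1. Take a minimal set $A$ on which $\mu(A)$ exceeds all pair values in $A$. Then $|A|\ge3$, and every proper subset of $A$ has smaller weight. Let $p$ be small and positive on $A$. Use the network of Section 5.2 with $B=\emptyset$, and let $h=\mu(A)-p(A)$ be the cost of each hub instead of its dual length. The same equations force the value $1/k$. So, with node-costs, the fractionality is finite exactly for the tree-distance weights of [9].

**Open questions.** Theorem 1.1 shows that the fractionality is always $1$, $2$, or infinite, but we have not determined when it is $1$. It is necessary that $2\mu(\{s,t,u\})\ge\mu_2(s,t)+\mu_2(t,u)+\mu_2(u,s)$ for all triples, as a triangle of unit-capacity terminals shows. We do not know whether this is sufficient under (T) and (Δ).

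Our proof also gives no efficient algorithm. It would be interesting to extend the dual descent method of [11] from the diameter to the size costs $\sigma$.
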